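\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\col}{\text{col}}

\begin{document}

\title{Communication Requirements of Time-Invariant Optimal Frequency Control in Multi-Area Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which directed communication networks allow a multi-area power system to restore its frequency and scheduled net interchanges at minimum cost. The model is lossless, with strongly convex costs and no capacity limits. Every bus has a controllable unit and an unknown constant load, and measures its frequency and net injection. Controllers are finite-dimensional, continuous and time-invariant. They must provide a locally unique optimal equilibrium for all loads near a secure nominal load, at which the equilibrium must be asymptotically stable. Call an area open if its buses cannot all reach each other. We prove that such a controller exists if and only if the open areas can be ordered so that each is reached entirely from one bus, which in turn is reached from every bus of the preceding area. Consequently, for $n$ buses in areas of at least two buses, the minimum number of one-way links is $n-1$, whatever the number of areas. If buses also measure individual line flows, deciding whether a continuously differentiable, exponentially stabilizing solution exists is NP-hard.
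\end{abstract}

\section{Introduction}

After a change in demand, an interconnected power system has to bring its frequency back to the nominal value, return the net export of each control area to its schedule, and share the required power economically. Each task depends on data that are scattered over the grid. Automatic generation control (AGC) handles this with one center per area, which collects measurements and sends out commands \cite{ww}. When many generating units and controllable loads take part, the communication network becomes a substantial part of the design.

Distributed controllers replace the centers by exchanges between neighbours \cite{zmd,mzl,yang,lwl}. In particular, Yang, Liu, Tang and Hill \cite{yang} accomplish all three tasks for a nonlinear structure-preserving model. In their algorithm, line flows enter only through the net injection of each bus, so the export of an area is a sum to which all its buses contribute. They use a connected undirected communication graph in each area and a two-way link along each tie line, and they observe that the graph inside an area can otherwise be chosen freely \cite[Remark 6]{yang}. This suggests a converse question. Which of these links does the problem itself require, whatever algorithm is used?

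Three types of results are related to this question. The first type concerns reduced communication in a single area. One frequency integrator with a broadcast is enough, whereas independent integrators are in conflict \cite{dg}, and missing links have been compensated by information from the power lines \cite{ptm,zm}. These works analyse particular controllers and have no interchange schedules. The second type is linear decentralized control. Fixed modes and the decentralized servomechanism conditions give rank tests for a given linear system \cite{wd,dav}. The selection of information patterns has been studied on this basis \cite{car}, and signalling through the plant has been related to network coding \cite{ps}. Rank tests do not exclude controllers whose linearization is degenerate or does not exist. The third type consists of topological obstructions to stabilization \cite{bro,kz,cor}. They do cover such controllers, but in their classical form they take no account of which station knows what. Obstructions caused by the information structure have been found in formation control \cite{bel}. To our knowledge, the communication graphs that permit optimal multi-area frequency regulation have not been characterized.

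This paper gives such a characterization for local, exact regulation by time-invariant controllers, in a lossless model with an unconstrained unit and an unknown load at every bus. The contributions are as follows.

(i) We state a \emph{chain condition} on the directed communication graph, and give a locally exponentially stable low-gain controller for every graph that satisfies it. In contrast to \cite{mzl,yang,lwl}, the graph may be acyclic.

(ii) For net injection measurements as in \cite{yang}, we prove that the chain condition is necessary for all finite-dimensional continuous controllers, even if they know all system parameters and convergence is only asymptotic. This is the main result.

(iii) If every area has at least two buses, the minimum number of one-way links is $n-1$, as for a single area. Deciding whether $n-1$ links from a given set suffice is NP-complete for two areas.

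(iv) If individual line flows are also measured, the existence of an exponentially stabilizing solution contains linear index coding as a special case, and is NP-hard to decide.

Section II formulates the problem. Section III presents the control algorithm and proves the results. Section IV works out examples, and Section V concludes the paper.

\textit{Notations:} The symbol $\col(\cdot)$ stacks vectors, $1_n$ is the all-ones vector, $\mathbf e_a$ is the $a$th unit vector, and $\Vert\cdot\Vert$ is the Euclidean norm. For an index set $X$, we write $x_X=\col(x_i)_{i\in X}$. A box is a product of nonempty bounded open intervals. The Brouwer degree of a continuous map $\Phi$ on a box $\B$, with respect to the value zero, is $\deg(\Phi,\B)$.

\section{Problem Formulation}

Consider a connected lossless transmission network with fixed voltage magnitudes and incidence matrix $C_p$. The bus set $\N=\{1,\dots,n\}$ consists of generator buses $\N_{\mathcal G}$ and load buses $\N_{\mathcal L}$, and is partitioned into control areas $\N_1,\dots,\N_k$. We write the structure-preserving model of \cite{bh,yang} as
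\begin{equation}\label{model}
\begin{split}
\dot\theta_i&=\omega_i\\
M_i\dot\omega_i&=-D_i\omega_i+u_i-r_i-p_i\\
T_i\dot u_i&=-u_i-R_i^{-1}\omega_i+v_i\\
p&=C_pP,\qquad P=T_p\sin(C_p^T\theta).
\end{split}
\end{equation}
Here $\omega_i$ is the frequency deviation, $p_i$ is the net injection, $P$ is the vector of line flows, and $T_p$ is a positive diagonal matrix. The controllable power $u_i$ is the mechanical power of a generator or the negative of a controllable load, $v_i$ is its command, and $r_i$ is an unknown constant load. All $D_i$ and $T_i$ are positive. Generator buses have $M_i,R_i>0$. At load buses, $M_i=0$ and $R_i^{-1}$ stands for zero. Angles are taken modulo a common rotation, so an equilibrium has $\omega=\beta1_n$ for some $\beta\in\mathbb R$.

Let $P_{t_s}$ be the scheduled export of area $s$, with $\sum_sP_{t_s}=0$, and let $e_s=\sum_{i\in\N_s}p_i-P_{t_s}$ be its interchange error. After elimination of the flows, the optimal load frequency control (OLFC) problem of \cite{yang} is
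\begin{equation}\label{olfc}
\begin{split}
\text{minimize}\quad&\sum\nolimits_{i\in\N}F_i(u_i)\\
\text{subject to}\quad&\sum\nolimits_{i\in\N_s}(u_i-r_i)=P_{t_s},\quad s=1,\dots,k.
\end{split}
\end{equation}

\textit{Assumption 1:} Each $F_i:\mathbb R\to\mathbb R$ is twice continuously differentiable and strongly convex.

Then $g_i=(\nabla F_i)^{-1}$ is a continuously differentiable bijection of $\mathbb R$ with positive derivative.

\begin{lemma}\label{lem1}
Problem \eqref{olfc} has the unique solution $\bar u_i(r)=g_i(\Lambda_s)$, $i\in\N_s$, where the price $\Lambda_s$ solves $\sum_{i\in\N_s}(g_i(\Lambda_s)-r_i)=P_{t_s}$. In particular, $\bar u_i$ is strictly increasing in $r_a$ if $i$ and $a$ belong to the same area, and is independent of $r_a$ otherwise.
\end{lemma}

\textit{Proof:} These are the Lagrange conditions of a strictly convex problem, and $\sum_{i\in\N_s}g_i$ is an increasing bijection. $\hfill\blacksquare$

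Let $\Theta$ be the set of angles for which all entries of $C_p^T\theta$ lie in $(-\pi/2,\pi/2)$. On this convex set, $p$ is the gradient of a function whose Hessian is positive definite modulo rotation. Hence $\theta\mapsto p$ is a diffeomorphism from $\Theta$ onto an open subset of $\{p:1_n^Tp=0\}$.

\textit{Assumption 2:} The nominal load $r^0$ is secure, i.e., $\bar u(r^0)-r^0=p(\theta^0)$ for some $\theta^0\in\Theta$.

The communication network is a directed graph $G_c$ on $\N$. We write $j\preceq i$, and say that $i$ \emph{hears} $j$, if there is a directed path from $j$ to $i$, possibly of length zero. For sets of buses, $\preceq$ is required for all pairs. Let $\A_i=\{j:j\preceq i\}$.

A \emph{controller on $G_c$} gives each bus an internal state $\zeta_i$ of any finite dimension. With $x_i=\col(u_i,\zeta_i)$, both $v_i$ and $\dot\zeta_i$ are continuous functions of the states and measurements of the buses that $i$ hears. Thus
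\begin{equation}\label{ctrl}
\dot x_i=f_i\big((x_j,\omega_j,p_j)_{j\in\A_i}\big),\quad i\in\N
\end{equation}
with $f_i$ continuous. The functions $f_i$ may depend on all costs, schedules and network parameters, but not on $r$.

\begin{definition}\label{def1}
A controller \emph{solves} the OLFC problem if there are a neighbourhood $\R$ of $r^0$ and an open set $\Omega$ of closed-loop states, with angles in $\Theta$, such that

(a) for every $r\in\R$ there is exactly one equilibrium in $\Omega$, and it satisfies $u=\bar u(r)$;

(b) for $r=r^0$ this equilibrium is asymptotically stable.

It solves the problem \emph{exponentially} if, in addition, the $f_i$ are continuously differentiable and the closed-loop Jacobian at the nominal equilibrium is Hurwitz.
\end{definition}

By \eqref{model}, an equilibrium with $u=\bar u(r)$ has $\omega=0$ and $e_s=0$ for all $s$.

\textit{Remark 1:} The controller of \cite{yang} has the form \eqref{ctrl} once its conserved sums are fixed and eliminated, since in that paper all buses hear each other. Definition \ref{def1} does not cover approximate optimality, time-varying or persistently probing controllers, or schemes whose steady state is optimal only for special initial states. We make no claim about these.

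\textit{Remark 2:} In \cite{yang}, only load buses carry unknown loads. We allow one at every bus, so that every bus holds some private information. This is needed only for the impossibility results. A generator with no local load and a quadratic cost leads to steady-state equations of the same structure if the linear cost coefficient is private, because a shift of $u_i$ turns that coefficient into a load.

\section{Communication Requirements for Optimal Frequency Regulation}

We first state the graph condition and design a controller that uses it. We then show that no controller can do with less.

\subsection{Distributed Control Algorithm}

An area is \emph{closed} if any two of its buses hear each other, possibly through other areas. Otherwise it is \emph{open}.

\begin{definition}\label{def2}
The graph $G_c$ satisfies the \emph{chain condition} if its open areas can be numbered $1,\dots,m$ and there are buses $h_1,\dots,h_m$ such that
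\begin{equation}\label{chain}
h_1\preceq\N_1\preceq h_2\preceq\N_2\preceq\dots\preceq h_m\preceq\N_m.
\end{equation}
The bus $h_s$ need not belong to area $s$. The condition holds trivially if $m=0$.
\end{definition}

The condition can be checked in polynomial time. Say that an open area $s$ precedes an open area $t$ if $\N_s\preceq h\preceq\N_t$ for some bus $h$. This is a strict partial order. Condition \eqref{chain} says that the order is total and that all buses of its first area hear a common bus.

Suppose that \eqref{chain} holds, and choose any $h_s\in\N_s$ for each closed area $s>m$. Bus $h_s$ stores a price $\lambda_s$, and the controller is
\begin{equation}\label{ca}
\begin{split}
v_i&=g_i(\lambda_s),\quad i\in\N_s\\
\dot\lambda_s&=-\epsilon\Big(B\omega_{h_s}-\sum\nolimits_{t<s}e_t\Big),\quad s\le m\\
\dot\lambda_s&=-\epsilon\big(B\omega_{h_s}+ke_s\big),\quad s>m
\end{split}
\end{equation}
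with gains $B,\epsilon>0$. By \eqref{chain}, this is a controller on $G_c$.

A closed area runs ordinary tie-line bias control, with the price broadcast used in \cite{dg}. An open area never uses its own interchange error. The first open area integrates the frequency, and each later one corrects the errors of the areas before it. The schedule of the last open area is then met because all errors sum to zero.

\subsection{Optimality and Stability}

Let $\mu_s=\sum_{i\in\N_s}(D_i+R_i^{-1})$ and $\mu=\sum_s\mu_s$. As in the analysis of AGC in \cite{spm}, we separate time scales. We use the following standard fact \cite[Ch. 2]{kko}: if $A_{11}$ and $A_{22}-A_{21}A_{11}^{-1}A_{12}$ are Hurwitz, then
\begin{equation}\label{lowgain}
\begin{bmatrix}A_{11}&A_{12}\\ \epsilon A_{21}&\epsilon A_{22}\end{bmatrix}
\text{ is Hurwitz for all small }\epsilon>0.
\end{equation}

\begin{theorem}\label{the1}
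Suppose that Assumptions 1 and 2 and the chain condition hold, and let $B\ge3k^2\mu$. Then every equilibrium of \eqref{model}, \eqref{ca} satisfies $u=\bar u(r)$. Moreover, for all sufficiently small $\epsilon>0$, controller \eqref{ca} solves the OLFC problem exponentially.
\end{theorem}

\textit{Proof:} Define $z_s=\sum_{i\in\N_s}(g_i(\lambda_s)-r_i)-P_{t_s}$ and $\sigma=1_k^Tz$. With $\lambda$ frozen, an equilibrium of \eqref{model} has $\beta=\sigma/\mu$ and $e_s=z_s-\mu_s\sigma/\mu$. Substitution into \eqref{ca} gives $\dot\lambda=-\epsilon Hz$, where
\begin{align*}
(Hz)_s&=(B/\mu+\delta_s)\sigma-\sum\nolimits_{t<s}z_t,&&s\le m\\
(Hz)_s&=(B/\mu+\delta_s)\sigma+kz_s,&&s>m.
\end{align*}
Here $\delta_s=\sum_{t<s}\mu_t/\mu$ for $s\le m$ and $\delta_s=-k\mu_s/\mu$ for $s>m$, so $\Vert\delta\Vert^2\le k+k^2$.

Split $z=\col(z_o,z_c)$ according to open and closed areas, and let $\sigma_o$ be the sum of the entries of $z_o$. Then
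\begin{equation*}
z^THz=\frac B\mu\sigma^2+\sigma\delta^Tz+\frac12\Vert z_o\Vert^2-\frac12\sigma_o^2+k\Vert z_c\Vert^2.
\end{equation*}
We have $\frac12\sigma_o^2\le\sigma^2+(k-1)\Vert z_c\Vert^2$. This is trivial for $m=0$, and follows from the Cauchy--Schwarz inequality for $m\ge1$. Therefore
\begin{equation}\label{H}
z^THz\ge\Big(\frac B\mu-1-\Vert\delta\Vert^2\Big)\sigma^2+\frac14\Vert z\Vert^2\ge\frac14\Vert z\Vert^2.
\end{equation}
Thus every closed-loop equilibrium has $z=0$ and $\beta=0$, and Lemma \ref{lem1} gives $u=\bar u(r)$. For $r$ near $r^0$ there is exactly one such equilibrium with $\theta\in\Theta$.

Next, linearize \eqref{model} at the nominal equilibrium with $\lambda$ frozen, and mark deviations by a tilde. Then $\tilde p=L_p\tilde\theta$, where $L_p$ is the Laplacian of a connected graph with positive weights. The load-bus variables $\tilde u_i$ decay independently of all other states. When they are zero, the function
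\begin{equation*}
V=\frac12\tilde\theta^TL_p\tilde\theta+\frac12\sum\nolimits_{i\in\N_{\mathcal G}}(M_i\omega_i^2+R_iT_i\tilde u_i^2)
\end{equation*}
satisfies $\dot V=-\sum_{i\in\N}D_i\omega_i^2-\sum_{i\in\N_{\mathcal G}}R_i\tilde u_i^2$. If $\dot V\equiv0$, then $\omega=0$ and $\tilde u=0$, and hence $L_p\tilde\theta=0$. By the LaSalle principle, the Jacobian $A_{11}$ of the plant is Hurwitz.

The corresponding Schur complement is $-HZ$, where $Z=\partial z/\partial\lambda$ is a positive diagonal matrix. By \eqref{H}, it admits the strict Lyapunov function $\tilde\lambda^TZ\tilde\lambda$. The result follows from \eqref{lowgain}. $\hfill\blacksquare$

\textit{Remark 3:} Controller \eqref{ca} can be implemented between neighbours, by forwarding prices along out-trees and accumulating sums along in-trees. Theorem \ref{the1} remains true if every hop is a stable first-order lag with unit static gain, since such lags enter $A_{11}$ in cascade and leave the steady state unchanged. The control law contains no inertia or damping values. However, the admissible range of $\epsilon$ depends on the plant, including the line parameters, whereas the gains in \cite{yang} do not depend on the lines.

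\subsection{Necessity}

Throughout this subsection, Assumptions 1 and 2 hold and a controller \eqref{ctrl} solves the OLFC problem. We use the standard properties of the Brouwer degree \cite[Ch. 1]{dei}: homotopy invariance, additivity, the formula for Cartesian products, and the existence of a zero when the degree is nonzero. We also use the fact that an asymptotically stable equilibrium of a continuous vector field has index $\pm1$; see \cite[Theorem 52.1]{kz} and \cite[Sec. 11.1]{cor}.

Define the steady-state map $\Phi=\col(\Phi_0,\Phi_1,\dots,\Phi_n)$ by
\begin{equation}\label{Phi}
\begin{split}
\Phi_0(\beta,x,r)&=\sum\nolimits_{i\in\N}(D_i\beta-u_i+r_i)\\
\Phi_i(\beta,x,r)&=f_i\big((x_j,\beta,u_j-r_j-D_j\beta)_{j\in\A_i}\big).
\end{split}
\end{equation}

\begin{lemma}\label{lem2}
There are boxes $\B$ and $\R$ such that, for every $r\in\R$, the map $\Phi(\cdot,r)$ has exactly one zero in the closure of $\B$, and $\deg(\Phi(\cdot,r),\B)=\pm1$. This zero lies in $\B$ and has the form $(0,x^*(r))$, where $x^*$ is continuous and $u^*(r)=\bar u(r)$.
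\end{lemma}

\textit{Proof:} Since $p$ determines $\theta$ in $\Theta$, the zeros of $\Phi$ near the nominal point correspond one-to-one to the nearby closed-loop equilibria.

Set $r=r^0$. Let $\nu$ collect the network components of the closed-loop vector field, namely $\omega_i-\omega_1$ for $i\ge2$ and $\dot\omega_i$ for $i\in\N_{\mathcal G}$. For fixed $x$, it is an affine function of $(p,\omega_{\N_{\mathcal G}})$, where $1_n^Tp=0$. Its domain and target have the same dimension. It has exactly one zero, given by $\omega=\beta1_n$, $p_i=u_i-r_i-D_i\beta$ and $\Phi_0=0$. It is therefore bijective, and $(\nu,x)$ are local coordinates.

As a function of these coordinates, the vector field is $(\nu,\hat f(\nu,x))$ for a continuous $\hat f$. The homotopy $(\nu,\hat f(\tau\nu,x))$, $\tau\in[0,1]$, does not move its zeros. Hence $\hat f(0,\cdot)$ has index $\pm1$. The same argument in the coordinates $(\Phi_0,x)$ shows that $\Phi(\cdot,r^0)$ has the index of $\hat f(0,\cdot)$, up to sign.

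Choose a small box $\B$ around the nominal zero. Then choose $\R$ around $r^0$ so small that no zero reaches $\partial\B$. The degree is constant on $\R$, so a zero exists. It is unique and optimal by Definition \ref{def1}(a). Uniqueness and compactness give continuity. $\hfill\blacksquare$

Call $X\subseteq\N$ an \emph{upstream set} if $\A_i\subseteq X$ for all $i\in X$. The empty set and the sets $\A_i$ are upstream sets, and so are unions and intersections of upstream sets. For an upstream set $X$, put
\begin{equation*}
y_X=\col(\beta,x_X),\qquad y_X^*(r)=\col(0,x_X^*(r)).
\end{equation*}
The subsystem $\Phi_X=\col(\Phi_i)_{i\in X}$ depends only on $y_X$ and $r_X$. It has one more unknown than equations.

From now on $\R$ need not contain $r^0$. For each pair of buses $(i,a)$ in turn, if $x_i^*$ is independent of $r_a$ on some sub-box of $\R$, we replace $\R$ by that sub-box. In the end, either $x_i^*$ is independent of $r_a$ on all of $\R$, or it depends on $r_a$ on every sub-box. In the second case we say that $i$ \emph{senses} $a$.

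An upstream set $X$ \emph{senses} $a$ if $a\notin X$ and some bus of $X$ senses $a$. It \emph{splits} an area if it contains some but not all of its buses. By Lemma \ref{lem1}, if $X$ splits area $s$, then it senses every bus of $\N_s\setminus X$.

The next lemma shows that sensing one outside load uses up the spare unknown of $\Phi_X$.

\begin{lemma}\label{lem3}
There is $\hat r\in\R$ with the following property. If an upstream set $X$ senses $a$, then every zero of $\Phi_X(\cdot,\hat r)$ sufficiently close to $y_X^*(\hat r)$ equals $y_X^*(\hat r+\rho\mathbf e_a)$ for some $\rho$ with $\hat r+\rho\mathbf e_a\in\R$.
\end{lemma}

\textit{Proof:} There are finitely many pairs $(X,a)$. It is therefore enough to fix one pair and a sub-box $\R'\subseteq\R$, and to find a sub-box of $\R'$ all of whose points have the property for this pair.

Write $r=(\rho,r')$ with $\rho=r_a$. Since $X$ senses $a$, there are loads $(\rho_-,r')$ and $(\rho_+,r')$ in $\R'$, with $\rho_-<\rho_+$, at which $y_X^*$ takes different values $y^-$ and $y^+$. Choose an affine function $\varphi$ with $\varphi(y^-)<0<\varphi(y^+)$. Put $y=y_X$ and $w=x_{\N\setminus X}$, write $\B=\B_y\times\B_w$, and let $\W=\B_w\times(\rho_-,\rho_+)$. With $r'$ fixed, define
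\begin{equation*}
\Gamma(y)=\col(\Phi_X,\varphi),\qquad\Psi(y,w,\rho)=\col(\Phi_0,\Phi_{\N\setminus X}).
\end{equation*}
The map $\Gamma$ does not depend on $\rho$, because $a\notin X$. Both $\Gamma$ and $\Psi(y,\cdot)$ have as many components as arguments.

On the boundary of $\B_y\times\W$, the map $\Phi$ vanishes only at the two points given by Lemma \ref{lem2} for $\rho=\rho_\pm$. At these points $\varphi$ has the sign of $\rho-\rho_0$, where $\rho_0\in(\rho_-,\rho_+)$ is arbitrary. We may thus deform $\varphi$ linearly into $\rho-\rho_0$, and then freeze $\rho$ at $\rho_0$ inside $\Phi$, without creating zeros on the boundary. Lemma \ref{lem2} gives
\begin{equation}\label{deg}
\deg(\col(\Gamma,\Psi),\B_y\times\W)=\pm1.
\end{equation}

Let $\mathcal K$ be the compact set of zeros of $\Gamma$ in the closure of $\B_y$. For $y\in\mathcal K$, the map $\Psi(y,\cdot)$ has no zero on $\partial\W$. Hence $d(y)=\deg(\Psi(y,\cdot),\W)$ is defined and locally constant near $\mathcal K$.

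Suppose that $d=0$ on $\mathcal K$, and hence on a neighbourhood $\mathcal O$ of $\mathcal K$. By Sard's theorem, $\Gamma$ can be approximated uniformly by a smooth map $\tilde\Gamma$ with no zero on $\partial\B_y$ and finitely many zeros $y_j$ in $\B_y$, all nondegenerate. For a close approximation, all $y_j$ lie in $\mathcal O$, and \eqref{deg} holds with $\tilde\Gamma$ in place of $\Gamma$. Near each $y_j$ we can freeze $y=y_j$ inside $\Psi$ without moving any zero. By additivity and the product formula, the degree in \eqref{deg} equals
\begin{equation*}
\sum\nolimits_j\text{sign}\big(\det\nabla\tilde\Gamma(y_j)\big)\,d(y_j)=0,
\end{equation*}
which is a contradiction.

Thus $d(\bar y)\ne0$ for some $\bar y\in\mathcal K$. Then $\Psi(\bar y,\cdot)$ has a zero $(\bar w,\bar\rho)\in\W$, so $\bar y=y_X^*(\bar\rho,r')\in\B_y$ by Lemma \ref{lem2}. The degree of $\Psi(y,\cdot)$ remains nonzero when $y$ ranges over an open neighbourhood $\mathcal V\subseteq\B_y$ of $\bar y$ and $r'$ is perturbed slightly.

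Now let $r$ be any load close to $(\bar\rho,r')$. By continuity, $\mathcal V$ is a neighbourhood of $y_X^*(r)$. If $y\in\mathcal V$ and $\Phi_X(y,r)=0$, then a zero of $\Psi(y,\cdot)$ completes $y$ to a zero of $\Phi$ in $\B$, for a load in $\R'$ that differs from $r$ only in its $a$th entry. By Lemma \ref{lem2}, $y$ is the value of $y_X^*$ at that load. $\hfill\blacksquare$

\begin{lemma}\label{lem4}
Let $X$, $X_1$ and $X_2$ be upstream sets.

(a) If $X$ senses a bus of area $t$, then it splits no area other than $t$.

(b) If $X_1$ senses $a_1$ and $X_2$ senses $a_2$, then $X_1\cap X_2$ senses $a_1$ or $a_2$.
\end{lemma}

\textit{Proof:} (a) Let $X$ sense $a\in\N_t$ and split an area $s\ne t$. Choose $i\in\N_s\cap X$ and $b\in\N_s\setminus X$. For small $\tau\ne0$, the point $y_X^*(\hat r+\tau\mathbf e_b)$ is a zero of $\Phi_X(\cdot,\hat r)$ close to $y_X^*(\hat r)$. By Lemma \ref{lem3}, it equals $y_X^*(\hat r+\rho\mathbf e_a)$ for some $\rho$. Comparing the entries $u_i$ gives $\bar u_i(\hat r+\tau\mathbf e_b)=\bar u_i(\hat r)$, contrary to Lemma \ref{lem1}.

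(b) Let $Y=X_1\cap X_2$, and suppose that $Y$ senses neither bus. Since $a_1,a_2\notin Y$, the function $y_Y^*$ is independent of $r_{a_1}$ and $r_{a_2}$ on $\R$. Fix $r=\hat r$, and put $y=y_Y$, $w=x_{\N\setminus Y}$ and $y^0=y_Y^*(\hat r)$. By Lemma \ref{lem3}, on a small box $\B'\subseteq\B$ around $(0,x^*(\hat r))$ we have
\begin{equation}\label{pin}
\Phi_{X_l}(y,w)=0\ \Longrightarrow\ y=y^0,\qquad l=1,2.
\end{equation}
Since $\deg(\Phi,\B')=\pm1$, every continuous map uniformly close to $\Phi$ has a zero in $\B'$. We construct one that has none.

First suppose that $\Phi_Y$ has zeros $y^1\ne y^0$ arbitrarily close to $y^0$. This includes the case $Y=\emptyset$. Replace $y$ by $y+y^1-y^0$ in the components $\Phi_i$ with $i\in X_1\setminus Y$, and leave all other components unchanged. Let $(y,w)\in\B'$ be a zero of the new map. The components indexed by $X_2$ were not changed, so $y=y^0$ by \eqref{pin}. Then $\Phi_{X_1\setminus Y}(y^1,w)=0$, and also $\Phi_Y(y^1)=0$. Now \eqref{pin} gives $y^1=y^0$, which is false.

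Otherwise, we can shrink $\B'$ so that $\Phi_Y=0$ implies $y=y^0$ there. The map $w\mapsto\col(\Phi_0,\Phi_{\N\setminus Y})(y^0,w)$ has one more component than arguments. It can therefore be approximated uniformly by a smooth map that omits zero. Adding the difference, which is a function of $w$, to these components of $\Phi$ removes all zeros from $\B'$. $\hfill\blacksquare$

We can now prove the main result.

\begin{theorem}\label{the2}
Consider system \eqref{model}, with an unknown load at every bus, under Assumptions 1 and 2. For controllers of the form \eqref{ctrl}, the following statements are equivalent.

(i) Some controller on $G_c$ solves the OLFC problem in the sense of Definition \ref{def1}.

(ii) Some controller on $G_c$ solves it exponentially.

(iii) $G_c$ satisfies the chain condition.
\end{theorem}

\textit{Proof:} Theorem \ref{the1} shows that (iii) implies (ii), and (ii) implies (i). Assume (i).

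Say that $j$ is strictly upstream of $h$ if $j\preceq h$ but not $h\preceq j$. Call $h$ an \emph{origin} for $a$ if $\A_h$ senses $a$ and no bus strictly upstream of $h$ senses $a$. An upstream set that senses $a$ contains an origin for $a$, namely a minimal one among its buses that sense $a$.

Any two origins $h$ and $h'$, for the same bus or for different buses, are comparable under $\preceq$. Otherwise every bus of $\A_h\cap\A_{h'}$ would be strictly upstream of both, contrary to Lemma \ref{lem4}(b).

Let $s$ be an open area, and let $i$ be a minimal bus of $\N_s$, i.e., no bus of $\N_s$ is strictly upstream of $i$. If $\N_s\subseteq\A_i$, minimality would give $\N_s\preceq i\preceq\N_s$, and the area would be closed. Thus $\A_i$ splits area $s$. It senses some $a\in\N_s\setminus\A_i$, and contains an origin for $a$.

Make such a choice for every minimal bus of $\N_s$. The chosen origins are pairwise comparable, so one of them, $h_s$, is heard by all the others. Let $i_s$ and $a_s$ be the buses from which it was obtained, and put $X_s=\A_{i_s}$. Every bus of $\N_s$ hears a minimal one, and hence
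\begin{equation}\label{host}
h_s\preceq\N_s.
\end{equation}

Let $s\ne t$ be open areas. By Lemma \ref{lem4}(a), $X_t$ either contains $\N_s$ or is disjoint from it, and the same holds with $s$ and $t$ exchanged. If both pairs were disjoint, $X_s\cup X_t$ would sense $a_t$ and split area $s$, which is impossible. After exchanging the names if necessary, we therefore have $\N_s\subseteq X_t$. In particular, $X_s\subseteq X_t$.

The set $\A_{h_t}$ senses $a_t$, so it does not split area $s$. Suppose that it is disjoint from $\N_s$. Then $\A_{h_t}\cup X_s$ splits area $s$. This union lies in $X_t$, so it does not contain $a_t$, and hence it senses $a_t$. This contradicts Lemma \ref{lem4}(a). Therefore $\N_s\preceq h_t$.

We have shown that the relation $\N_s\preceq h_t$ compares any two distinct open areas. By \eqref{host} it is transitive. It is irreflexive, because $\N_s\preceq h_s\preceq\N_s$ would make area $s$ closed. Numbering the open areas in this order gives \eqref{chain}. $\hfill\blacksquare$

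\textit{Remark 4:} The criterion involves neither the transmission topology nor the costs. For one area, it asks for a rooted spanning tree, as in consensus \cite{rb}. For an undirected $G_c$, it asks that each area lie within one connected component, so the inter-area links of \cite{yang} are not needed. If there are no inter-area links, then all areas but at most one must be strongly connected, and the remaining one needs a rooted spanning tree.

\subsection{Number of Communication Links}

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{the2}, suppose that every area has at least two buses.

(a) The minimum number of one-way links with which the OLFC problem can be solved is $n-1$.

(b) Given a set of available links, it is NP-complete to decide whether $n-1$ of them suffice, even for $k=2$.
\end{corollary}

\textit{Proof:} (a) A directed path that visits all buses, area by area, satisfies \eqref{chain}. Conversely, under the chain condition every area lies in one weakly connected component, and all open areas lie in the same one. A component with $n'$ buses has at least $n'-1$ links. If it contains a closed area, it contains a directed cycle and has at least $n'$ links. All components but at most one contain a closed area, and the bound follows.

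(b) The problem is in NP by Theorem \ref{the2}. We reduce from the directed Hamiltonian path problem \cite{gj}. Given a directed graph $G$ with $N\ge2$ vertices, let area 1 be its vertex set and let area 2 be $\{a,b\}$. The available links are the arcs of $G$, a link from every vertex of $G$ to $a$, and $a\to b$. A Hamiltonian path of $G$, followed by $a$ and $b$, is a solution with $N+1=n-1$ links.

Conversely, take a solution with $N+1$ links. Area 2 is open, and \eqref{chain} forces the link $a\to b$. If area 1 is closed, it is strongly connected by at most $N$ arcs of $G$, which must form a Hamiltonian cycle. If area 1 is open, it comes first in \eqref{chain}, because no link returns from area 2. The solution is then weakly connected, and hence is an oriented tree. Every vertex of $G$ lies on the unique directed path from $h_1$ to $h_2$. In both cases $G$ has a Hamiltonian path. $\hfill\blacksquare$

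\subsection{Line Flow Measurements}

We now allow $f_i$ in \eqref{ctrl} to depend also on the flow of every line incident with a bus of $\A_i$. The chain condition remains sufficient. However, a bus can now integrate the interchange error of a neighbouring area, and that area can steer the integrator. Tie lines thereby become communication channels, and it can pay to send combinations of several prices over them.

For an undirected graph $G$ on $\{1,\dots,N\}$, write $i\sim j$ for adjacency. The minrank $\text{minrk}(G)$ is the least rank of a real $N\times N$ matrix $W$ with $W_{ii}=1$ and with $W_{ij}=0$ for all distinct nonadjacent $i,j$. It is the optimal length of a linear index code \cite{bbjk}. Peeters \cite{pee} proved that it is NP-hard to decide whether $\text{minrk}(G)\le3$; see also \cite{ch}.

\begin{theorem}\label{the3}
With line flow measurements, it is NP-hard to decide whether some controller on a given graph $G_c$ solves the OLFC problem exponentially. This holds even for radial networks with $F_i(u_i)=u_i^2/2$, zero schedules and $r^0=0$.
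\end{theorem}

\textit{Proof:} Given $G$ and an integer $q\ge1$, we construct an instance that is exponentially solvable if and only if $\text{minrk}(G)\le q$. The theorem follows with $q=3$.

Let $K=N+q+2$. There are single-bus areas $o,h,d_1,\dots,d_{q-1}$, and one area $\N_i=\{b_i,c_{i1},\dots,c_{iK}\}$ for each vertex $i$ of $G$. The lines are $(o,h)$, $(h,d_l)$, $(o,b_i)$ and $(b_i,c_{i\kappa})$. They form a tree with $N+q$ tie lines. All buses are load buses with $D_j=T_j=1$, and $T_p$ is the identity. The communication links are
\begin{equation*}
h\to c_{i\kappa},\quad b_j\to c_{i\kappa}\ (j\sim i),\quad b_i\to o,\quad h\to o,\quad o\to d_l.
\end{equation*}

\emph{Sufficiency.} Let $W=QS$ be a matrix as in the definition of the minrank, with $Q\in\mathbb R^{N\times q}$ and $S\in\mathbb R^{q\times N}$. Bus $b_i$ stores $\lambda_i$, and bus $h$ stores $\eta\in\mathbb R^q$. Buses $o$ and $d_l$ can compute $\psi=S\lambda-\eta$. Set
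\begin{align*}
v_{b_i}&=\lambda_i,\qquad v_{c_{i\kappa}}=(Q\eta)_i-\sum\nolimits_{j\sim i}W_{ij}\lambda_j\\
\dot v_h&=-\epsilon_1(p_h+\omega_h),\qquad\dot v_{d_l}=\epsilon_1(\psi_l-p_{d_l}-\omega_{d_l})\\
\dot v_o&=\epsilon_1(\psi_q-n\omega_o)\\
\dot\eta_l&=\epsilon_2(p_{d_l}+\omega_h),\qquad\dot\eta_q=\epsilon_2n\omega_h,\qquad\dot\lambda_i=-\epsilon_3e_i
\end{align*}
where $l<q$. This is admissible, since $p_{d_l}$ is a line flow at $h$ and $e_i$ is a line flow at $b_i$.

We apply \eqref{lowgain} three times, starting from the Hurwitz plant. In a steady state of the plant, $p_j+\omega_j=v_j-r_j$ and $n\omega_o=1_n^T(v-r)$. The first Schur complement, for $(v_h,v_{d_1},\dots,v_{d_{q-1}},v_o)$, is therefore triangular with diagonal entries $-1$. With these states also at rest, $\dot\eta=\epsilon_2(S\lambda-\eta)$, so the second Schur complement is $-I$. With $\eta$ also at rest, we have $\omega=0$ and $v_{c_{i\kappa}}=\lambda_i$, so the third is $-(K+1)I$.

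Choosing $\epsilon_1,\epsilon_2,\epsilon_3$ successively small makes the Jacobian Hurwitz. At every equilibrium, $\omega=0$, all exports vanish, and the outputs within each area are equal. Hence $u=\bar u(r)$, and the implicit function theorem gives Definition \ref{def1}(a).

\emph{Necessity.} Take any exponential solution. Its equilibrium depends differentiably on $r$. The set $X$ consisting of $h$, all $b_i$ and all $c_{i\kappa}$ is an upstream set. Write its linearized dynamics as
\begin{equation*}
\dot{\tilde x}_X=J\tilde x_X+J_\omega\omega+J_P\tilde P.
\end{equation*}

We claim that $\dim\ker J\le N+q+1$. Let $\ell^TJ=0$. Load changes with zero sum in each area keep the equilibrium frequency and tie-line flows at zero, and produce arbitrary small flows on the lines $(b_i,c_{i\kappa})$. Differentiating the equilibrium equations in these directions shows that the entries of $\ell^TJ_P$ for these lines vanish. If the claim failed, we could choose $\ell\ne0$ so that the remaining $N+q$ entries and $\ell^TJ_\omega1_n$ vanish too. Then $\ell^T\tilde x_X-\ell^TJ_\omega\tilde\theta$ would be a nonzero, rotation-invariant conserved quantity of the linearized closed loop. This contradicts the Hurwitz property.

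Let $J_j$ be the diagonal block of $J$ for bus $j$, and let $\pi_j$ be its nullity. The buses $c_{i\kappa}$ have no outgoing links, so the kernels of their blocks embed independently in $\ker J$. Their nullities thus sum to less than $K$. Hence for each $i$ there is a bus $c(i)$ among the $c_{i\kappa}$ whose block is invertible. The buses $h$ and $b_i$ have no incoming links, and the same argument with left kernels gives
\begin{equation}\label{null}
\pi_h+\sum\nolimits_i\pi_{b_i}\le N+q+1.
\end{equation}

Now put the load $\rho_i$ on every bus of $\N_i$, the load $\rho_0$ on $h$, and no load elsewhere. The optimum has $u=r$ and no flows. The first-order change $\tilde x_X(\rho)$ of the equilibrium therefore satisfies $J\tilde x_X(\rho)=0$. For $j\in\{h,b_1,\dots,b_N\}$, this gives $\tilde x_j(\rho)\in\ker J_j$. The entries of $\tilde x_j(\rho)$ thus span a space $\mathcal S_j$ of linear forms in $\rho$, of dimension at most $\pi_j$.

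The entry $u_j$ shows that $\rho_0\in\mathcal S_h$ and $\rho_i\in\mathcal S_{b_i}$. In each space choose a complement of this form, and let $\mathcal S$ be the sum of the $N+1$ complements. By \eqref{null}, $\dim\mathcal S\le q$. Solving the block row of $c(i)$ in $J\tilde x_X=0$ yields
\begin{equation*}
\rho_i=\tilde u_{c(i)}\in\mathcal S+\text{span}\{\rho_0,\ \rho_j:j\sim i\}.
\end{equation*}
Set $\rho_0=0$. We obtain forms $\rho_i+\sum_{j\sim i}W_{ij}\rho_j$, $i=1,\dots,N$, in a space of dimension at most $q$. Hence $\text{minrk}(G)\le q$. $\hfill\blacksquare$

\section{Case Studies}

The following examples are evaluated analytically in the setting of Theorem \ref{the2}.

Take the areas $\N_1=\{1,2\}$ and $\N_2=\{3,4\}$ with the links $1\to2$ and $3\to4$. Each area has a leader and could be regulated if it stood alone, but no controller regulates their interconnection. Of the ten further links that could be added singly, exactly four remove the obstruction. The links $2\to1$ and $4\to3$ close an area, and the links $2\to3$ and $4\to1$ complete a chain. Adding both $1\to3$ and $2\to4$ does not help, although every bus then hears bus 1 and bus 4 hears every bus. The reason is that the upstream set $\{1,3\}$ splits both areas.

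On the path $1\to2\to3\to4$, controller \eqref{ca} becomes
\begin{equation*}
\dot\lambda_1=-\epsilon B\omega_1,\qquad\dot\lambda_2=-\epsilon(B\omega_3-p_1-p_2+P_{t_1}).
\end{equation*}
Let $F_i(u_i)=u_i^2/2$ and $\mu_1=\mu_2$. Then $Z=2I$ and
\begin{equation*}
H=\begin{bmatrix}B/\mu&B/\mu\\B/\mu-1/2&B/\mu+1/2\end{bmatrix}.
\end{equation*}
To first order in $\epsilon$, the slow eigenvalues are $-\epsilon$ and $-4\epsilon B/\mu$. Thus every $B>0$ is admissible here, and the bound in Theorem \ref{the1} is conservative. After a load increase at bus 2, area 2 opposes the resulting import of area 1 and leaves bus 1 to remove the frequency error. Bus 1 arrives at the correct price without receiving any message.

For the IEEE 39-bus system, the communication network used in \cite{yang} copies the 46 branches, which amounts to 92 one-way links. By Corollary \ref{cor1}, 38 suffice for any division into areas of at least two buses, and 37 do not if every bus has an unknown load. On a directed path, each link carries only one price and one running sum.

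\section{Conclusion}

This paper has characterized the directed communication networks that permit local, exact optimal frequency regulation by continuous time-invariant controllers, in lossless multi-area systems with net injection measurements and an unknown load at every bus. The areas whose buses do not all hear each other must form a single chain, and one integrator per area is then enough. With individual line flow measurements, the corresponding question for exponentially stabilizing controllers is NP-hard. Capacity limits, and the best convergence rate that a given graph allows, remain to be studied.

\end{document}
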